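\documentclass[11pt,journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\Ci}{C_{\infty}}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The Many-User Capacity of Equal-Gain and Random Integer-Interference Channels at Finite SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity per user of real time-invariant Gaussian interference channels is studied at a fixed signal-to-noise ratio $P$, as the number of users $K$ tends to infinity. The direct gains are bounded. The cross gains are all equal or, more generally, drawn i.i.d.\ from an arbitrary distribution. If the support of this distribution generates the integers and $P\geq4$, the capacity of a user with direct gain $\gamma$ is shown to be
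\[
\min\Big\{\tfrac14\log P,\ \min_{q\in\mathbb{N},\,r\in\ZZ}\tfrac12\log\big(q^2+P(q\gamma-r)^2\big)\Big\}.
\]
That is, these rates are achieved simultaneously with one shared lattice, and no code exceeds them by more than $o(K)$ in total. In particular, the saturation at $\log q$ bits for $\gamma=r/q$, previously observed for a specific scheme, holds in this limit for every scheme. If the support lies in no scaled copy of the integers, the sum capacity is $o(K)$. For unit cross gains and a fixed direct gain $r/q$ in lowest terms with $q\geq2$, the number of degrees of freedom is shown to be $(2+o(1))K\log q/\log K$.
\end{abstract}

\begin{IEEEkeywords}
Interference channel, interference alignment, lattice codes, converse bounds, Diophantine approximation.
\end{IEEEkeywords}

\section{Introduction}

The interference channel describes $K$ transmitter--receiver pairs that share one medium, and its capacity is among the oldest unsolved questions of multiuser information theory. For two users the Gaussian capacity region is known to within half a bit per real dimension~\cite{ETW}. For more users, much of what is known concerns the degrees of freedom (DoF), that is, the growth of the sum capacity with the logarithm of the signal-to-noise ratio (SNR).

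When the gains are constant in time, the DoF depend on their arithmetic. Suppose that all cross gains are nonzero integers and $K\geq3$. Then the channel has $K/2$ DoF if the direct gains are irrational, and fewer if they are rational~\cite{EO,WSV}. Capacity at a fixed SNR is continuous in the gains, so one would like to know what form this distinction takes before the limit is reached.

Ordentlich and Erez~\cite{OE} answered this question for one coding scheme. They considered channels whose cross gains are all integers, which they named integer-interference channels, and let every user transmit from the same linear code. Their rate depends neither on $K$ nor on the values of the cross gains. It dips when a direct gain is close to a fraction with a small denominator, and it stays below $\log q$ at every SNR when a direct gain equals $r/q$. Two questions remain. Do the dips and the saturation belong to the channel, or only to the scheme? And can a rate that does not vanish with $K$ be obtained without integer cross gains? This paper answers both for networks with many users whose cross gains are equal or i.i.d.

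\subsection{Related Work}

Interference alignment gives $K/2$ DoF for time-varying channels~\cite{CJ} and for almost all constant channels~\cite{Mot,WSV}. Alignment on a lattice was introduced in~\cite{BPT} for the many-to-one channel. It was used for the symmetric $K$-user channel in~\cite{Sri}, which finds the capacity under very strong interference, and the generalized DoF of that channel were found in~\cite{JV}.

Apart from~\cite{OE}, the work closest to ours is that of Ordentlich, Erez and Nazer~\cite{OEN}. Using compute-and-forward~\cite{NG}, they approximate the sum capacity of the symmetric channel outside an outage set of gains that are well approximated by fractions. Niesen and Maddah-Ali~\cite{NM} obtained a result of the same type for the X-channel. The upper bounds in these works, like the finite-SNR bounds of Nam~\cite{Nam}, do not involve rational approximations of the gains, and they leave open how much is really lost on the outage set. The arithmetic upper bounds of~\cite{EO,WSV} are statements about the DoF.

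The limit of many users at a fixed SNR was studied by Jafar~\cite{Jafar} for channels with time-varying phases. He showed that ergodic alignment~\cite{NGJV} attains the capacity per user of dense networks of that kind. There, a two-user bound suffices for the converse and arithmetic plays no role.

Several of our tools are known. Lemma~\ref{lem:basic} collects entropy analogues of sumset inequalities, of the kind developed in~\cite{Tao,KM} and applied to interference channels in~\cite{WSV}. Our coding theorem sorts error events by linear dependence, as is done in~\cite{OE} and in~\cite{Lim}. It averages over lattices as in~\cite{Loeliger}, and it uses the cut-and-project construction of~\cite{Meyer}. The quadratic form in~\eqref{eq:D} below is of the type that governs computation rates in~\cite{NG,OEN}. The main new ingredient is the converse.

\subsection{Summary of Results}

Let $P$ denote the SNR. For a real number $\gamma$ define
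\begin{align}
D(\gamma,P)&=\min_{q\in\mathbb{N},\,r\in\ZZ}\ \frac12\log\big(q^2+P(q\gamma-r)^2\big),\label{eq:D}\\
\Ci(\gamma,P)&=\min\Big\{\frac14\log P,\ D(\gamma,P)\Big\}.\label{eq:C}
\end{align}
For $P\geq1$, on every integer-interference channel, all users can simultaneously achieve the rates $\Ci(h_{jj},P)$, where $h_{jj}$ is the direct gain of user $j$ (Theorem~\ref{thm:ach}).

Our main result is that these rates are the capacity of a large network (Theorems~\ref{thm:main} and~\ref{thm:iid}). Suppose that $P\geq4$, that the direct gains are bounded, and that the cross gains are all equal to one, or are i.i.d.\ integers whose possible values have greatest common divisor one. Then, as $K\to\infty$, no code exceeds these rates by more than $o(K)$ in total. The converse assumes nothing about the structure or the blocklength of the code. To our knowledge, earlier finite-SNR upper bounds do not exhibit this dependence on the rational approximations of a gain. The term $D$ is the smaller of the two in~\eqref{eq:C} for a fraction of the direct gains that tends to $3/\pi\approx0.95$ as $P$ grows.

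The integer assumption cannot be dropped. If the cross gains are i.i.d.\ and their support is not contained in $a\ZZ$ for any $a>0$, the sum capacity at any fixed SNR is $o(K)$ (Theorem~\ref{thm:iid}).

We also show how saturation gives way to a positive number of DoF when $K$ is finite. For unit cross gains and a fixed direct gain $r/q$ in lowest terms with $q\geq2$, the capacity per user is $(1+o(1))\log q\cdot\log(KP)/\log K$ as $K\to\infty$, uniformly in $P\geq q^4$ (Theorem~\ref{thm:rational}).

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:single} bounds the rate of a single receiver, and Section~\ref{sec:network} applies the bound to the interference channel and proves the matching coding theorem. Section~\ref{sec:rational} examines the dependence on the direct gain, Section~\ref{sec:nonint} treats general cross gains, and Section~\ref{sec:concl} lists what remains open.

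\section{Notational Conventions}
\label{sec:notation}

Logarithms have base $2$, $\mathbb{N}=\{1,2,\ldots\}$, and $\hh(\cdot)$ is differential entropy. Unless stated otherwise, random vectors take values in $\RR^n$ and have finite second moments. We put $\var(A)=\frac1n\EE\|A-\EE A\|^2$. The symbol $G(s)$ stands for a vector of i.i.d.\ $\mathcal{N}(0,s)$ entries, independent of everything else in the expression where it appears.

For independent $A$ and $N$, the rate of the signal $A$ in the noise $N$ is written
\[
J(A;N)=\frac1n I(A;A+N).
\]
It depends only on the two distributions, and it is finite when $N$ has an independent summand $G(s)$ with $s>0$.

\section{Upper Bounds for a Receiver Whose Interference Hides the Codeword}
\label{sec:single}

\subsection{Problem statement}

Fix $0<s\leq1$ and consider
\begin{equation}
Y=\gamma X+S+Z,\qquad S=S_0+G(s),\qquad Z=G(1-s),
\label{eq:single}
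\end{equation}
where $X$ and $S_0$ are independent and $\var(X)\leq P$. The interference $S_0$ is arbitrary. The total noise has unit variance, and a part $s$ of it is counted with the interference. For a random vector $A$ define
\begin{equation}
\nu(A)=\inf_B\big\{J(A;B)+J(B;S)\big\},
\label{eq:nu}
\end{equation}
where $B$ ranges over random vectors independent of $A$ and $S$. By Lemma~\ref{lem:gauge} below, for fixed $P$ and $s$ the quantity $\nu(X)$ is small exactly when $J(X;S)$ is small, that is, when $X+S$ reveals little about $X$. We then say informally that $S$ hides $X$. The problem is to bound $I(X;Y)$ in this situation, uniformly in $n$.

\subsection{Connection to the channel with a single linear code}

Suppose that $X$ lies in a lattice $\Lambda\subset\RR^n$ and that $S_0$ is spread evenly over a very large part of $\Lambda$. Then $S$ hides $X$, and the receiver in effect observes $\gamma X$ plus noise modulo $\Lambda$. This is the situation that the scheme of~\cite{OE} creates. For $\gamma=r/q$ the vector $\gamma X$ takes at most $q^n$ values modulo $\Lambda$, so the rate is at most $\log q$. A general code has no lattice whose cosets could be counted. The next theorem shows that hiding alone gives the same limit.

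\subsection{Main result and discussion}

\begin{theorem}
\label{thm:single}
The following bounds hold for the channel~\eqref{eq:single}, for every $n$.

(i) If $s<1$, then for all $q,k\in\mathbb{N}$ and $r\in\ZZ$,
\begin{equation}
\frac1nI(X;Y)\leq\frac12\log\Big(q^2+\frac{P(q\gamma-r)^2}{1-s}\Big)+\frac1{2k}\log\Big(1+\frac{r^2P}{q^2s}\Big)+|r|q^k\nu(X).
\label{eq:bound1}
\end{equation}
If $\gamma=r/q$, this also holds for $s=1$, with the first term read as $\log q$.

(ii) If $s<1$ and $\varepsilon=\gamma-\lfloor\gamma\rfloor$ satisfies $P\varepsilon(1-\varepsilon)\geq1$, then
\begin{equation}
\frac1nI(X;Y)\leq\frac14\log\frac{P}{1-s}+(|\gamma|+2)\,\nu(X).
\label{eq:bound2}
\end{equation}
\end{theorem}

\medskip
\noindent\textbf{Discussion:} The idea behind~\eqref{eq:bound1} is to use $k$ independent copies of $rX$ as the digits of a vector written in base $q$. The digits above a given one form an integer combination of copies of $X$. This combination is hidden by $S$, so it disturbs the given digit hardly more than $S$ disturbs $rX/q$. Each digit therefore carries almost $J(rX/q;S)$ bits per dimension. The power of the whole vector leaves room for only $k\log q+O(1)$ bits.

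The next corollary is the form in which we shall mostly use the theorem.

\begin{corollary}
\label{cor:single}
Given $P$, $\gamma_{\max}$ and $\delta>0$, there are $s\in(0,1)$ and $M<\infty$ such that, for all $|\gamma|\leq\gamma_{\max}$ and all $n$, $X$ and $S_0$,
\[
\frac1nI(X;Y)\leq D(\gamma,P)+\delta+M\nu(X).
\]
If $P\geq4$, the same holds with $\Ci$ in place of $D$.
\end{corollary}

\begin{IEEEproof}
Taking $q=1$ in~\eqref{eq:D} gives
\begin{equation}
D(\gamma,P)\leq\tfrac12\log(1+P/4).
\label{eq:Dmax}
\end{equation}
A minimizing pair therefore satisfies $q^2\leq1+P/4$ and $|q\gamma-r|\leq\frac12$, so it lies in a finite set that depends only on $P$ and $\gamma_{\max}$. Choose $s$ with $\frac12\log\frac1{1-s}\leq\delta/2$. Then choose $k$ so that the second term of~\eqref{eq:bound1} is at most $\delta/2$ on this finite set. This proves the first claim.

Now let $P\geq4$. If $P\varepsilon(1-\varepsilon)\geq1$, combine the first claim with~\eqref{eq:bound2}. Otherwise $P\min\{\varepsilon,1-\varepsilon\}^2<1$. Hence $D\leq\frac12\log2\leq\frac14\log P$, and $\Ci=D$.
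\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:single}}

We first record the rules for manipulating $J$ and $\nu$, and then prove the two bounds in turn.

\begin{lemma}
\label{lem:basic}
Let $(A,A')$, $B$, $N$ and $N'$ be independent. The vectors $A$ and $A'$ may depend on each other. Then
\begin{enumerate}
\item[(a)] $J(A;N+N')\leq J(A;N)$, and $J(cA;cN)=J(A;N)$ for $c\neq0$;
\item[(b)] $J(A;G(s))\leq\frac12\log(1+\var(A)/s)$;
\item[(c)] $J(A;N)\leq J(A+B;N)=J(B;N)+J(A;B+N)\leq J(B;N)+J(A;N)$;
\item[(d)] $J(A+A';N+N')\leq J(A;N)+J(A';N')$;
\item[(e)] $J(A'\pm A;N)\leq J(A';N)+J(A;B)+J(B;N)$ for either sign.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:basic}.
\end{IEEEproof}

\begin{lemma}
\label{lem:gauge}
Let $(A,A')$, $S$ and $N$ be independent, where $A$ and $A'$ may be dependent and $N$ may be zero. Then
\begin{enumerate}
\item[(a)] $J(A'\pm A;S+N)\leq J(A';S+N)+\nu(A)$, and in particular $J(\pm A;S)\leq\nu(A)$;
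\item[(b)] $\nu(A+A')\leq\nu(A)+\nu(A')$;
\item[(c)] for every $m\in\mathbb{N}$,
\[
\nu(A)\leq mJ(A;S)+\frac1{2m}\log\Big(e\Big(1+\frac{m^2\var(A)}{s}\Big)\Big).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (a) follows from Lemma~\ref{lem:basic}(e) and $J(B;S+N)\leq J(B;S)$.

For part (b), take independent candidates $B$ and $B'$ in~\eqref{eq:nu}. By Lemma~\ref{lem:basic}(d) and~(c),
\[
J(A+A';B+B')+J(B+B';S)\leq J(A;B)+J(A';B')+J(B;S)+J(B';S).
\]

For part (c), let $A_1,\ldots,A_m$ be independent copies of $A$, and take $B=A_1+\cdots+A_m+G(s/m)$. Since $S$ contains $G(s)$, Lemma~\ref{lem:basic}(a)--(c) give
\[
J(B;S)\leq mJ(A;S)+\frac12\log\Big(1+\frac1m\Big)\leq mJ(A;S)+\frac{\log e}{2m}.
\]
They also give
\[
mJ(A;B)\leq\sum_{i=1}^mJ\Big(A_i;\sum_{l<i}A_l+G(s/m)\Big)=J\Big(\sum_{i=1}^mA_i;G(s/m)\Big)\leq\frac12\log\Big(1+\frac{m^2\var(A)}s\Big).
\]
\end{IEEEproof}

\medskip
\noindent\underline{\emph{Proof of part (i)}:}
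\smallskip

Let $u=J(rX/q;S)$. For $s<1$, Lemma~\ref{lem:basic}(d) and~(b) give
\[
\frac1nI(X;Y)\leq J\big((\gamma-r/q)X;Z\big)+u\leq\frac12\log\Big(1+\frac{P(\gamma-r/q)^2}{1-s}\Big)+u.
\]
For $s=1$ and $\gamma=r/q$ the left side equals $u$. In both cases it suffices to prove
\begin{equation}
u\leq\log q+\frac1{2k}\log\Big(1+\frac{r^2P}{q^2s}\Big)+|r|q^k\nu(X).
\label{eq:u}
\end{equation}
For $q=1$, Lemma~\ref{lem:gauge}(a) and~(b) give $u\leq|r|\nu(X)$, and for $r=0$ we have $u=0$. So assume that $q\geq2$ and $r\neq0$.

Let $X_1,\ldots,X_k$ be independent copies of $X$, and define
\[
T_0=0,\qquad T_i=qT_{i-1}+rX_i,\qquad f_i=J(T_i/q;G(s)).
\]
Up to an overall sign, $T_i$ is a sum of $|r|(1+q+\cdots+q^{i-1})\leq|r|q^k$ vectors, each distributed as $X$. Lemma~\ref{lem:gauge}(a) and~(b) therefore give
\begin{equation}
J(T_i;S)\leq|r|q^k\nu(X),\qquad 0\leq i\leq k.
\label{eq:hidden}
\end{equation}
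Since $T_i/q=T_{i-1}+rX_i/q$, Lemma~\ref{lem:basic}(c) yields
\[
f_i=J(T_{i-1};G(s))+J\big(rX_i/q;\,T_{i-1}+G(s)\big).
\]
The first term equals $J(T_{i-1}/q;G(s/q^2))$, which is at least $f_{i-1}$. By Lemma~\ref{lem:basic}(a) and~(c), the second term is at least
\[
J(rX_i/q;\,T_{i-1}+S)\geq u-J(T_{i-1};S).
\]
Summing over $i$, and using $f_0=0$ and~\eqref{eq:hidden}, we obtain
\[
f_k\geq k\big(u-|r|q^k\nu(X)\big).
\]
On the other hand, $\var(T_k)\leq r^2P\sum_{l<k}q^{2l}\leq r^2Pq^{2k}$. Hence Lemma~\ref{lem:basic}(b) gives
\[
f_k\leq k\log q+\frac12\log\Big(1+\frac{r^2P}{q^2s}\Big).
\]
The last two displays prove~\eqref{eq:u}.

\medskip
\noindent\underline{\emph{Proof of part (ii)}:}
\smallskip

We use the following inequality. The variance $g$ in its proof plays the part that linear MMSE scaling plays in lattice decoding~\cite{EZ}.

\begin{lemma}
\label{lem:half}
Let $X$, $S$ and $Z=G(1)$ be independent, where $\var(X)\leq P$ and $S$ has a nondegenerate white Gaussian summand. If $0<\varepsilon<1$ and $g=P\varepsilon(1-\varepsilon)>1$, then
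\[
J(\varepsilon X;Z)+J(\varepsilon X;S+Z)\leq\tfrac12\log P+J(X;S).
\]
\end{lemma}

\begin{IEEEproof}
Let $B=G(g^2/(g-1))$, and put
\[
U=Z-(1-1/g)B,\qquad T=Z+B/g.
\]
Then $T-U=B$, the entries of $U$ have variance $g$, and $U$ and $T$ are uncorrelated, hence independent. Define
\[
W_1=\varepsilon X+U,\qquad W_2=(1-\varepsilon)X+B,\qquad W_3=W_1+W_2+S=X+T+S.
\]
We have $W_1+(1-1/g)W_2=\varepsilon'X+Z$ with $\varepsilon'\geq\varepsilon$. Consequently
\begin{equation}
nJ(\varepsilon X;Z)\leq I(X;W_1,W_2,W_3)=I(X;W_2,W_3)+I(X;W_1\mid W_2,W_3).
\label{eq:split}
\end{equation}

The pair $(W_2,W_3)$ is obtained from $((1-\varepsilon)X-U,\;X+S)$ by adding the independent vector $T$ to both components. Since $U$ and $S$ are independent,
\begin{equation}
\frac1nI(X;W_2,W_3)\leq\frac12\log\Big(1+\frac{(1-\varepsilon)^2P}{g}\Big)+J(X;S)=\frac12\log\frac1\varepsilon+J(X;S).
\label{eq:first}
\end{equation}
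For the other term, note that $W_3-W_2=W_1+S$. Thus
\begin{align*}
\hh(W_1\mid W_2,W_3)&\leq\hh(W_1\mid W_1+S)=\hh(W_1)+\hh(S)-\hh(W_1+S),\\
\hh(W_1\mid X,W_2,W_3)&=\hh(Z\mid B,Z+S)=\hh(Z)+\hh(S)-\hh(Z+S).
\end{align*}
Moreover $\var(W_1)\leq\varepsilon^2P+g=\varepsilon P$, and $\hh(W_1+S)\geq\hh(\varepsilon X+Z+S)$ because $g>1$. Subtracting gives
\begin{equation}
\frac1nI(X;W_1\mid W_2,W_3)\leq\frac12\log(\varepsilon P)-J(\varepsilon X;S+Z).
\label{eq:second}
\end{equation}
Substituting~\eqref{eq:first} and~\eqref{eq:second} into~\eqref{eq:split} proves the lemma.
\end{IEEEproof}

Return to the channel~\eqref{eq:single} and divide $X$, $S$ and $Z$ by $\sqrt{1-s}$. This leaves $J$ unchanged, and Lemma~\ref{lem:half} applies with power $P/(1-s)$, for which $g>1$. Since $J(\varepsilon X;S+Z)\leq J(\varepsilon X;Z)$ and $J(X;S)\leq\nu(X)$, we get
\[
J(\varepsilon X;S+Z)\leq\frac14\log\frac P{1-s}+\frac12\nu(X).
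\]
By Lemma~\ref{lem:gauge}(a) and~(b), replacing $\varepsilon$ with $\gamma=\varepsilon+\lfloor\gamma\rfloor$ increases the left side by at most $(|\gamma|+1)\nu(X)$. This proves~\eqref{eq:bound2} and completes the proof of Theorem~\ref{thm:single}.

\section{Application to the interference channel}
\label{sec:network}

Theorem~\ref{thm:single} assumes that the interference hides the codeword. We now show that in a large network this happens at most receivers, whatever the code, and that one shared lattice attains the resulting bound.

\subsection{The $K$-user Gaussian interference channel}

Over $n$ channel uses, receiver $j$ observes
\[
Y_j=h_{jj}X_j+\sum_{k\neq j}h_{jk}X_k+Z_j,\qquad j=1,\ldots,K,
\]
where $Z_j=G(1)$. The gains are real, constant in time and known to all terminals. Transmitter $k$ maps an independent uniform message of rate $R_k$ to $X_k$, subject to $\EE\|X_k\|^2\leq nP$. Up to scaling, this is the model of~\cite{OE} with $P=\text{SNR}$. The capacity region is the closure of the set of rate tuples for which the average error probability can be made to vanish as $n\to\infty$, and $\Cs$ is its largest sum rate. Limits in $K$ are always taken after the limit in $n$.

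The channel is an \emph{integer-interference channel} if $h_{jk}\in\ZZ$ for all $j\neq k$. It is the \emph{symmetric channel} with direct gain $\gamma$ if $h_{jk}=1$ for all $j\neq k$ and $h_{jj}=\gamma$ for all $j$.

\subsection{The integer-interference channel: Achievable rates}

The following theorem has a parameter $\rho$, which allows the shared lattice to have rank larger than $n$. The many-user limit needs only $\rho=0$. Positive values are used in Theorem~\ref{thm:rational}.

\begin{theorem}
\label{thm:ach}
Consider an integer-interference channel. Let $\rho\geq0$, and let $\beta\geq1$ satisfy $\sum_{k\neq j}h_{jk}^2\leq\beta$ for all $j$. Put
\[
R_0=\frac14\log P-\frac\rho4\log\beta,\qquad
F_j(q,r)=\big(q^2+P(qh_{jj}-r)^2\big)\big(q^2+r^2/\beta\big)^\rho,
\]
and let $F_j^{\min}$ be the minimum of $F_j$ over $\ZZ^2\setminus\{0\}$. Then the capacity region contains the tuple
\[
R_j=\max\Big\{0,\ \min\big\{R_0,\tfrac12\log F_j^{\min}\big\}\Big\},\qquad j=1,\ldots,K.
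\]
In particular, for $P\geq1$ it contains the tuple $R_j=\Ci(h_{jj},P)$.
\end{theorem}

\begin{IEEEproof}
The last statement is the case $\rho=0$, because pairs with $q=0$ then have $\frac12\log F_j\geq\frac12\log P\geq R_0$. Users of rate zero need not decode. So fix rates such that every positive $R_j$ is strictly smaller than $\min\{R_0,\frac12\log F_j^{\min}\}$, and fix a small $\delta>0$.

We use the mean value formulas of Siegel~\cite{Siegel} and Rogers~\cite{Rogers}. Let $\Lambda$ be drawn from the invariant probability measure on lattices of covolume $V$ in $\RR^m$, where $m\geq3$. The expected number of nonzero points of $\Lambda$ in a Borel set $\mathcal{A}\subset\RR^m$ is $\vol(\mathcal{A})/V$. The expected number of linearly independent pairs of points of $\Lambda$ in a Borel set $\mathcal{T}\subset\RR^m\times\RR^m$ is $\vol(\mathcal{T})/V^2$. We also use that a ball of radius $\sqrt{mt}$ in $\RR^m$ has volume at most $(2\pi et)^{m/2}$, and at least $2^{-o(m)}$ times this.

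\medskip
\noindent\underline{\emph{Construction of the ensemble}:}
Let $d=\lceil\rho n\rceil$, and write points of $\RR^{n+d}$ as $\bar x=(x,x^\circ)$ with $x\in\RR^n$. When $d=0$, everything that concerns $x^\circ$ is omitted. Let
\[
\mathcal{B}=\{\bar x:\|x\|^2\leq nP,\ \|x^\circ\|^2\leq d\},\qquad V=2^{-nR_0}(2\pi e)^{(n+d)/2}P^{n/2},
\]
so that $\vol(\mathcal{B})/V=2^{nR_0-o(n)}$. Draw one random lattice $\Lambda\subset\RR^{n+d}$ of covolume $V$. Independently for each user $j$, draw $\bar U_j$ uniformly from $\mathcal{B}$, and assign to each of its messages an independent uniform point of the finite set $(\bar U_j+\Lambda)\cap\mathcal{B}$.

\medskip
\noindent\underline{\emph{Encoding}:}
Let $\bar X_j$ be the point assigned to the message of user $j$. The user transmits its first $n$ coordinates $X_j$, which meet the power constraint. The points $\bar X_1,\ldots,\bar X_K$ are uniform on $\mathcal{B}$, and independent of each other and of $\Lambda$.

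\medskip
\noindent\underline{\emph{Decoding}:}
Fix a receiver $j$ and put $\gamma=h_{jj}$. The cross gains are integers, so $\bar W=\sum_{k\neq j}h_{jk}\bar X_k$ lies in the coset $\mathcal{W}=\sum_{k\neq j}h_{jk}\bar U_k+\Lambda$, which the receiver knows. Call a pair $(a,b)$ of vectors in $\RR^m$ \emph{typical} if
\begin{equation}
\|\lambda_1a+\lambda_2b\|^2\leq m(1+\delta)(\lambda_1^2+\lambda_2^2)\quad\text{for all }\lambda_1,\lambda_2\in\RR.
\label{eq:typ}
\end{equation}
Call $(\bar x,\bar w)$ \emph{consistent} if both $(x/\sqrt P,\;Y_j-\gamma x-w)$ and $(x^\circ,\;w^\circ/\sqrt\beta)$ are typical. The receiver looks for the unique message whose point $\bar x$ is consistent with some $\bar w\in\mathcal{W}$.

\medskip
\noindent\underline{\emph{Analysis of error probability}:}
Normalized inner products of the independent isotropic vectors involved tend to zero in probability, and $\|Z_j\|^2/n\to1$. Hence the true pair $(\bar X_j,\bar W)$ is consistent with probability tending to one.

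The points of $\mathcal{B}$ whose coset meets $\mathcal{B}$ in at most $t$ points have total volume at most $tV$. Hence, also with probability tending to one,
\begin{equation}
|(\bar X_j+\Lambda)\cap\mathcal{B}|\geq2^{n(R_0-\delta)}.
\label{eq:coset}
\end{equation}

Condition on $\bar X_1,\ldots,\bar X_K$ and $Z_j$. This does not change the law of $\Lambda$. Let $\mathcal{T}$ be the set of $(\bar u,\bar v)$ for which $(\bar X_j+\bar u,\bar W-\bar v)$ is consistent. Apart from $(0,0)$, the pairs in $\mathcal{T}\cap\Lambda^2$ are of two kinds.

\emph{Case A: $\bar u$ and $\bar v$ are linearly independent.} Each of the four vectors in the definition of consistency is confined to a ball, so
\[
\vol(\mathcal{T})\leq(2\pi e(1+\delta))^{n+d}P^{n/2}\beta^{d/2}.
\]
Since $2^{2nR_0}=P^{n/2}\beta^{-\rho n/2}$, the expected number of such pairs is at most $\sqrt\beta\,(1+\delta)^{n+d}$.

\emph{Case B: $(\bar u,\bar v)=(q\bar t,r\bar t)$ with coprime integers $q,r$ and a nonzero $\bar t\in\Lambda$.} Put
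\[
Q=q^2/P+(q\gamma-r)^2,\qquad Q^\circ=q^2+r^2/\beta\geq1/\beta.
\]
Apply~\eqref{eq:typ} to the first typical pair with $(\lambda_1,\lambda_2)=(q/\sqrt P,\;r-q\gamma)$. The vector inside the norm is $Qt$ plus a fixed vector, so $t$ lies in a fixed ball of squared radius $n(1+\delta)/Q$. In the same way, the choice $(q,-r/\sqrt\beta)$ for the second pair confines $t^\circ$ to a fixed ball of squared radius $d(1+\delta)/Q^\circ$. The expected number of such $\bar t$ is therefore at most
\[
\sqrt\beta\,(1+\delta)^{(n+d)/2}\,2^{nR_0}F_j(q,r)^{-n/2}.
\]
The function $F_j$ is bounded below by a positive definite quadratic form, so $\sum_{(q,r)\neq0}F_j^{-2}$ converges. It follows that $\sum_{(q,r)\neq0}F_j^{-n/2}=O((F_j^{\min})^{-n/2})$.

The two cases together give
\[
\EE|\mathcal{T}\cap\Lambda^2|=O\Big((1+\delta)^{n+d}\max\big\{1,\;2^{nR_0}(F_j^{\min})^{-n/2}\big\}\Big).
\]
Given $\Lambda$, the sent points and the noise, the point of any other message of user $j$ is uniform on $(\bar X_j+\Lambda)\cap\mathcal{B}$. At most $|\mathcal{T}\cap\Lambda^2|$ elements of this set pass the decoder's test. So the probability that~\eqref{eq:coset} holds and a wrong message passes is at most $2^{n(R_j-R_0+\delta)}\EE|\mathcal{T}\cap\Lambda^2|$. This tends to zero if $\delta$ is small enough. A union bound over the $K$ receivers shows that some code in the ensemble has vanishing error probability.
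\end{IEEEproof}

\subsection{The integer-interference channel: Capacity with many users}

A converse needs some assumption on the cross gains, since they could all be zero. We assume that certain values recur throughout the network. Consider a sequence of channels with real gains, one for each $K$.

\begin{definition}
A set of users is an \emph{$(a,\eta)$-clique} if $|h_{jk}-a|\leq\eta$ for all distinct $j,k$ in the set. The number $a$ is a \emph{persistent gain} if, for all $L\geq2$ and $\eta>0$ and all sufficiently large $K$, all but at most $\eta K$ users can be partitioned into $(a,\eta)$-cliques of size $L$. We write $\Gamma$ for the smallest closed subgroup of $\RR$ that contains all persistent gains.
\end{definition}

\smallskip
For the symmetric channel $\Gamma=\ZZ$. Random cross gains are treated in Section~\ref{sec:nonint}.

\begin{theorem}
\label{thm:main}
Fix $P$. Suppose that the direct gains are bounded uniformly in $K$ and that $1\in\Gamma$. Then, as $K\to\infty$, uniformly over the capacity region,
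\begin{equation}
\sum_{j=1}^K\max\{0,\;R_j-D(h_{jj},P)\}=o(K).
\label{eq:conv}
\end{equation}
If $P\geq4$, the same holds with $\Ci$ in place of $D$. If in addition the channels are integer-interference channels, then
\begin{equation}
\Cs=\sum_{j=1}^K\Ci(h_{jj},P)+o(K).
\label{eq:cap}
\end{equation}
\end{theorem}

\smallskip
Under the hypotheses of~\eqref{eq:cap} the capacity region is thus asymptotically a box. No fixed fraction of the users can gain a fixed amount of rate, even if all the others are silent.

To prove the theorem, fix $s\in(0,1)$. Given independent inputs with $\var(X_k)\leq P$, let
\[
S_j=\sum_{k\neq j}h_{jk}X_k+G(s),
\]
and let $\nu_j$ be defined by~\eqref{eq:nu} with $S=S_j$. Below, $\sup$ is taken over all $n$ and all such inputs.

\begin{lemma}
\label{lem:group}
For every $a\in\Gamma$,
\begin{equation}
\lim_{K\to\infty}\ \sup\ \frac1K\sum_{j=1}^K\nu_j(aX_j)=0.
\label{eq:nuzero}
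\end{equation}
\end{lemma}

\begin{IEEEproof}
Define
\[
\omega(a)=\limsup_{K\to\infty}\ \sup\ \frac1K\sum_{j=1}^KJ(aX_j;S_j),\qquad\Omega=\{a\in\RR:\omega(a)=0\}.
\]
Average Lemma~\ref{lem:gauge}(c) over $j$, and let first $K$ and then $m$ tend to infinity. This shows that~\eqref{eq:nuzero} holds for every $a\in\Omega$. It remains to show that $\Gamma\subset\Omega$.

For $a\in\Omega$ and any real $b$, Lemma~\ref{lem:gauge}(a) and~\eqref{eq:nuzero} give $\omega(b\pm a)\leq\omega(b)$. Since $0\in\Omega$, the set $\Omega$ is a group. It is closed, because for all $a\in\Omega$,
\[
\omega(b)\leq\omega(b-a)\leq\tfrac12\log\big(1+(b-a)^2P/s\big).
\]

Now let $a$ be persistent, and number the users of an $(a,\eta)$-clique $1,\ldots,L$. For $j\leq L$ put
\[
E_j=\sum_{k<j}(h_{jk}-a)X_k,\qquad V_j=a\sum_{k\leq j}X_k+G(s/2),\qquad V_j'=E_j+G(s/2),
\]
with independent noise terms. Removing from $S_j$ all users other than $1,\ldots,j-1$ gives
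\[
nJ(aX_j;S_j)\leq I(X_j;V_j+V_j')\leq I(X_j;V_j)+I(E_j;V_j'),
\]
where the last step uses the Markov chain $(X_j,V_j)\to E_j\to V_j'$. By Lemma~\ref{lem:basic}(c) the first terms telescope:
\begin{equation}
\sum_{j=1}^L\frac1nI(X_j;V_j)=J\Big(a\sum_{k=1}^LX_k;\,G(s/2)\Big)\leq\frac12\log\Big(1+\frac{2La^2P}s\Big).
\label{eq:tele}
\end{equation}
Also $\var(E_j)\leq L\eta^2P$. We sum over the cliques of the partition, and use Lemma~\ref{lem:basic}(b) for the users left over. This yields
\[
\omega(a)\leq\frac1{2L}\log\Big(1+\frac{2La^2P}s\Big)+\frac12\log\Big(1+\frac{2L\eta^2P}s\Big)+\frac\eta2\log\Big(1+\frac{a^2P}s\Big).
\]
Letting $\eta\to0$ and then $L\to\infty$ shows that $a\in\Omega$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Given $\delta>0$, take $s$ and $M$ from Corollary~\ref{cor:single}. Receiver $j$ has the form~\eqref{eq:single} with $\gamma=h_{jj}$ and $S=S_j$. By Fano's inequality, a sequence of codes with vanishing error probability satisfies
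\[
R_j\leq D(h_{jj},P)+\delta+M\nu_j(X_j)+\epsilon_n
\]
for every $j$, where $\epsilon_n\to0$ as $n\to\infty$. The left side of~\eqref{eq:conv}, divided by $K$, is therefore at most $\delta+M\sup\frac1K\sum_j\nu_j(X_j)$. By Lemma~\ref{lem:group} with $a=1$ this tends to $\delta$, which is arbitrary. For $P\geq4$ the same argument applies with $\Ci$. Together with Theorem~\ref{thm:ach}, this gives~\eqref{eq:cap}.
\end{IEEEproof}

\begin{remark}
\label{rem:low}
For $P<4$ the upper bound $D$ and the achievable rate $\max\{0,\Ci\}$ remain valid. By~\eqref{eq:Dmax} they differ by at most $\frac12\log\frac54<0.17$ bit.
\end{remark}

\subsection{Rational direct gains: Degrees of freedom}

For a fixed $K$, time sharing gives every user a rate that grows without bound in $P$. Saturation must therefore end at some SNR. The next theorem shows where it ends.

\begin{theorem}
\label{thm:rational}
Consider the symmetric channel with a fixed direct gain $\gamma=r/q$ in lowest terms, where $q\geq2$. For $K\geq2$ and $P\geq q^4$,
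\[
\log q\cdot\frac{\log(P/q^4)}{\log(Kq^4)}\ \leq\ \frac{\Cs}K-\log q\ \leq\ (1+o(1))\log q\cdot\frac{\log(1+\gamma^2P)}{\log K},
\]
where the term $o(1)$ does not depend on $P$ and vanishes as $K\to\infty$. Consequently the number of DoF is
\[
\limsup_{P\to\infty}\frac{\Cs}{\frac12\log P}=(2+o(1))\frac{K\log q}{\log K}.
\]
\end{theorem}

\begin{IEEEproof}
For the lower bound, use Theorem~\ref{thm:ach} with $\beta=K$ and $\rho=\log(P/q^4)/\log(Kq^4)$. Then $R_0=(1+\rho)\log q$. If $(q',r')$ is a nonzero multiple of $(q,r)$, then $F_j(q',r')\geq q^{2(1+\rho)}=2^{2R_0}$. Any other nonzero pair has $|q'\gamma-r'|\geq1/q$, so
\[
F_j(q',r')\geq PK^{-\rho}/q^2=2^{4R_0}/q^2\geq2^{2R_0}.
\]
Thus every user can achieve $R_0$.

For the upper bound, take $s=1$. The telescoping in~\eqref{eq:tele}, applied to all $K$ users and with noise $G(1)$, gives $\sum_jJ(X_j;S_j)\leq\frac12\log(1+KP)$. Lemma~\ref{lem:gauge}(c) with $m=\lfloor\sqrt K\rfloor$ then gives
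\[
\frac1K\sum_{j=1}^K\nu_j(X_j)\leq\frac3{2\sqrt K}\log\big(e(1+KP)\big).
\]
By Fano's inequality and~\eqref{eq:bound1}, for every $k\in\mathbb{N}$,
\[
\frac{\Cs}K\leq\log q+\frac{\log(1+\gamma^2P)}{2k}+\frac{3|r|q^k}{2\sqrt K}\log\big(e(1+KP)\big).
\]
For large $K$, let $k$ be the largest integer with $q^k\leq\sqrt K/(\log K)^3$. Then $1/(2k)=(1+o(1))\log q/\log K$. For $P\geq1$, the quantity $\log(e(1+KP))$ is at most $\log K\cdot\log(1+\gamma^2P)$ times a constant that depends only on $\gamma$. So the last term is $O(\log(1+\gamma^2P)/(\log K)^2)$, uniformly in $P$.
\end{IEEEproof}

In particular, $\Cs/K=(1+o(1))\log q\cdot\log(KP)/\log K$ uniformly in $P\geq q^4$. The rate stays near $\log q$ exactly as long as $\log P$ is small compared with $\log K$. For a fixed $P>q^4$, the distance to the many-user limit is of exact order $1/\log K$.

\subsection{Example}

Take the symmetric channel with $\gamma=1/3$, the gain used in~\cite{OE} to illustrate saturation. For $P\geq4$, Theorem~\ref{thm:main} gives
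\[
\lim_{K\to\infty}\frac{\Cs}K=\min\Big\{\frac12\log\Big(1+\frac P9\Big),\ \frac14\log P,\ \log3\Big\}.
\]
The first term is the interference-free capacity, and it is the smallest up to $P\approx61.7$. This range agrees with the very strong interference condition of~\cite{Sri}. The second term is the smallest from there up to $P=81$. Beyond $P=81$, which is about $19$\,dB, more power does not raise the limit.

In the usual parameters of the symmetric channel, the direct link has power ratio $\mathsf{snr}=\gamma^2P$ and each cross link has power ratio $\mathsf{inr}=P$. For all $\mathsf{snr}$ and all $\mathsf{inr}\geq4$, the limit is
\[
\min\Big\{\frac14\log\mathsf{inr},\ \min_{q\in\mathbb{N},\,r\in\ZZ}\frac12\log\Big(q^2+\big(q\sqrt{\mathsf{snr}}-r\sqrt{\mathsf{inr}}\big)^2\Big)\Big\}.
\]

\section{The cost of rationality}
\label{sec:rational}

Under the hypotheses of~\eqref{eq:cap}, the arithmetic of a direct gain $\gamma$ costs its user exactly
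\[
\Delta(\gamma,P)=\tfrac14\log P-\Ci(\gamma,P)
\]
bits in the many-user limit. This loss has a geometric description. With $y=P^{-1/2}$, the inequality $q^2+P(q\gamma-r)^2<\sqrt P$ becomes
\[
\Big(\gamma-\frac rq\Big)^2+\Big(y-\frac1{2q^2}\Big)^2<\frac1{4q^4}.
\]
For coprime $q$ and $r$, this is the interior of the Ford circle at $r/q$, and these interiors are pairwise disjoint~\cite{Ford}. So there is a loss precisely when the point $(\gamma,P^{-1/2})$ lies inside a Ford circle, and then a single fraction is responsible for it. Raising the SNR moves the point down a vertical line. Three consequences follow.

First, let $\gamma=r/q$ in lowest terms. Every pair that is not a multiple of $(q,r)$ gives the quadratic form in~\eqref{eq:D} a value of at least $P/q^2$. Hence $\Ci=\log q$ if and only if $P\geq q^4$. For the gains $0.24$ and $0.707$ considered in~\cite{OE}, saturation begins at about $56$\,dB and at $120$\,dB.

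Second, the loss is bounded in $P$ if and only if $\gamma$ is badly approximable. Let $\theta_q\leq\frac12$ be the distance from $q\gamma$ to the nearest integer. The infimum of $(q^2+P\theta_q^2)/\sqrt P$ over $P\geq4$ is $2q\theta_q$, attained at $\sqrt P=q/\theta_q$ when $\theta_q>0$. Therefore
\[
\sup_{P\geq4}\Delta(\gamma,P)=-\frac12\log\Big(2\inf_{q\in\mathbb{N}}q\theta_q\Big).
\]

Third, the distribution of the loss can be computed. For $\gamma$ uniform on $[0,1)$ and any $b\geq0$,
\begin{equation}
\lim_{P\to\infty}\Pr\big(\Delta(\gamma,P)>b\big)=\frac3\pi\,2^{-2b}.
\label{eq:outage}
\end{equation}
To see this, put $t=2^{-2b}\sqrt P$. Modulo one, the event is a disjoint union of intervals of length $2\sqrt{t-q^2}/(q\sqrt P)$, one around each reduced fraction $r/q$ with $q^2<t$. There are $\varphi(q)$ fractions with denominator $q$, where $\varphi$ is Euler's function, and $\sum_{q\leq x}\varphi(q)/q\sim6x/\pi^2$. By partial summation the total length is asymptotic to
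\[
\frac{12}{\pi^2\sqrt P}\int_0^{\sqrt t}\sqrt{t-x^2}\,dx=\frac{3t}{\pi\sqrt P},
\]
which is~\eqref{eq:outage}. Thus any claim that the symmetric capacity is within $b$ bits of $\frac14\log P$ for all $K$ must exclude an outage set, of the kind that appears in~\cite{OEN}. At high SNR its measure cannot be smaller than~\eqref{eq:outage}.

\section{Non-integer interference channels}
\label{sec:nonint}

Lemma~\ref{lem:group} does not assume integer gains, and a nonzero closed subgroup of $\RR$ is either $a\ZZ$ or $\RR$. This allows us to treat an arbitrary distribution of cross gains. The gains are drawn once, and the code may depend on their realization.

\begin{theorem}
\label{thm:iid}
Let the cross gains be i.i.d.\ with a distribution $\mu$ that is not concentrated at zero, and let the direct gains be bounded uniformly in $K$. Let $\Gamma_\mu$ be the smallest closed subgroup of $\RR$ that contains the support of $\mu$. The following hold almost surely as $K\to\infty$ with $P$ fixed.

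(i) If $\Gamma_\mu=a\ZZ$ with $a>0$, and $a^2P\geq4$, then
\[
\Cs=\sum_{j=1}^K\Ci(h_{jj}/a,\;a^2P)+o(K).
\]

(ii) If $\Gamma_\mu=\RR$, then $\Cs=o(K)$ for every $P$.

(iii) If all direct gains equal $\gamma$, then for every $P>0$ we have $\Cs=o(K)$ when $\gamma\in\Gamma_\mu$, and $\liminf_{K\to\infty}\Cs/K>0$ when $\gamma\notin\Gamma_\mu$.
\end{theorem}

\smallskip
The proof needs one fact about random matrices. It plays the role that the abundance of bottleneck links plays in~\cite{Jafar}.

\begin{lemma}
\label{lem:cliques}
Almost surely $\Gamma\supset\Gamma_\mu$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:cliques}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:iid}]
Dividing all gains by $a>0$ and multiplying the power by $a^2$ gives an equivalent channel, whose group is $\Gamma/a$. By Lemma~\ref{lem:cliques}, Theorem~\ref{thm:main} applies to this channel whenever $a\in\Gamma_\mu$.

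In case (i) the rescaled channel is almost surely an integer-interference channel, and the claim is~\eqref{eq:cap}. In case (ii), equations~\eqref{eq:conv} and~\eqref{eq:Dmax} give
\[
\limsup_{K\to\infty}\frac{\Cs}K\leq\frac12\log\Big(1+\frac{a^2P}4\Big)
\]
for every $a>0$, so the limit is zero.

For (iii) it remains to consider $\Gamma_\mu=a\ZZ$. If $\gamma\in a\ZZ$, then $D(\gamma/a,a^2P)=0$, and~\eqref{eq:conv} applies. If not, then $\Ci(\gamma/a,P')>0$ for every $P'\geq4$. Let all users transmit during the same fraction $\tau=\min\{1,a^2P/4\}$ of the time, with power $P/\tau$. By Theorem~\ref{thm:ach}, each achieves the positive rate $\tau\,\Ci(\gamma/a,a^2P/\tau)$.
\end{IEEEproof}

For example, let every direct gain be $\sqrt3$. If the cross gains take the values $1$ and $2$ with equal probability, each user keeps a positive rate however large the network is. If they take the values $1$ and $\sqrt2$, the capacity per user tends to zero. Among networks with i.i.d.\ cross gains and bounded direct gains, only scaled integer-interference channels can have a sum capacity that is linear in $K$ at a fixed SNR. In the other networks of this class, no scheme gives a rate per user that stays bounded away from zero. This includes the partial alignment, power-time coding and approximate alignment discussed in~\cite{OE}.

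\section{Concluding remarks}
\label{sec:concl}

In a large network with recurring cross gains, the interference at a typical receiver hides that receiver's own codeword, and the multiples of the codeword that it hides form a closed group. These two facts impose on every code the limits that are evident for a single lattice. For equal or i.i.d.\ integer cross gains with greatest common divisor one, and for $P\geq4$, they determine the capacity per user in the limit of many users.

We have not determined the capacity for finite $K$, and Theorem~\ref{thm:rational} shows that the limit can be approached as slowly as $1/\log K$. For $P<4$ the bounds of Remark~\ref{rem:low} need not meet. Theorem~\ref{thm:iid}(ii) does not give the order of growth of the sum capacity when the cross gains generate a dense subgroup. Complex gains, for which there are more kinds of closed subgroups, are also left open.

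\appendices

\section{Proof of Lemma~\ref{lem:basic}}
\label{app:basic}

Part (a) follows from data processing and from the invariance of mutual information under scaling. Part (b) is the capacity bound for the Gaussian channel.

For part (c), the chain rule gives
\[
nJ(A+B;N)=I(A,B;A+B+N)=I(A;A+B+N)+I(B;B+N).
\]
This is the stated equality. Exchanging $A$ and $B$ in it gives the first inequality, and part (a) gives the second.

For part (d), the independence of the two noises gives
\[
nJ(A+A';N+N')\leq I(A,A';A+N,A'+N')\leq I(A;A+N)+I(A';A'+N').
\]

For part (e) with the plus sign, parts (c) and (d) give
\[
J(A'+A;N)\leq J(B;N)+J(A'+A;N+B)\leq J(B;N)+J(A';N)+J(A;B).
\]
For the minus sign, write $A'-A+N=(A'+B+N)-(A+B)$. Then
\begin{align*}
nJ(A'-A;N)&\leq I(A,A';A+B)+I(A,A';A'+B+N\mid A+B)\\
&\leq nJ(A;B)+I(A,A',B;A'+B+N)\\
&=nJ(A;B)+nJ(A'+B;N).
\end{align*}
By part (c), $J(A'+B;N)\leq J(A';N)+J(B;N)$, which completes the proof.

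\section{Proof of Lemma~\ref{lem:cliques}}
\label{app:cliques}

Fix $a$ in the support of $\mu$, an integer $L\geq2$ and $\eta\in(0,1)$. Put $p=\mu([a-\eta,a+\eta])>0$ and $m=\lceil\eta K\rceil$, and let $K$ be so large that $m\geq L$.

In a given set of $m$ users, choose a maximal family of $L$-subsets, any two of which share at most one user. Every $L$-subset shares at least two users with some member of the family, and each member does so with at most $\binom L2\binom{m-2}{L-2}$ subsets. The family therefore has at least
\[
\frac{\binom mL}{\binom L2\binom{m-2}{L-2}}\geq\frac{m(m-1)}{L^4}
\]
members. Different members involve disjoint sets of cross gains, so they are $(a,\eta)$-cliques independently, each with probability $p^{L(L-1)}$. The probability that some set of $m$ users contains no such clique of size $L$ is thus at most
\[
2^K\big(1-p^{L(L-1)}\big)^{m(m-1)/L^4},
\]
which is summable in $K$. By the Borel--Cantelli lemma, almost surely, for all large $K$ every set of $m$ users contains a clique. Removing cliques one at a time then leaves fewer than $\eta K$ users.

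Apply this for all $L$, all rational $\eta\in(0,1)$, and all $a$ in a countable dense subset of the support. Almost surely every such $a$ is persistent. Since $\Gamma$ is a closed group, it contains $\Gamma_\mu$.

\end{document}
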